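# Root-n Estimation of the Index and Minimax Regression in the Nonlinear Single-Variable Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Nonlinear Single-Variable Model, the regression function on $\mathbb R^d$ is $F=f\circ\Pi_\gamma$, where $\Pi_\gamma$ is the closest-point coordinate of an unknown curve and $f$ is an unknown link. For coarsely monotone links of smoothness $s\in[\frac12,1]$, Wu and Maggioni bound the risk by the one-dimensional rate times a logarithm, plus a curvature term that does not vanish as the sample grows.

We show, under weaker structural assumptions, that $\Pi_\gamma$ and the tangent field of $\gamma$ can be estimated at the parametric rate $n^{-1/2}$, although the curve is only assumed to have a Lipschitz tangent. When the arclength density is bounded below, this gives the minimax rate $n^{-2s/(2s+1)}$ for every $s>\frac12$, with no curvature term and no logarithm. The estimator fits the normal hyperplanes of the curve as regression quantiles, in time near-linear in $n$ and polynomial in $d$. It relies on the assumption, already part of the model, that the predictors are centered on the curve. Without that assumption, no estimator beats $n^{-2/3}$, even for a known linear link.

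## 1 Introduction

We observe $n$ independent copies of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$ with
$$Y=F(X)+\zeta,$$
where the noise $\zeta$ is centered and independent of $X$. An estimator is judged by $\mathbb E|\widehat F(X)-F(X)|^2$, with $X$ a fresh predictor. If $F$ is only known to have smoothness $s$, the best rate is $n^{-2s/(2s+d)}$ (Stone, 1982), which is of little use in high dimension.

The single-index model $F(x)=f(\langle v,x\rangle)$ escapes this curse of dimensionality. Under suitable conditions $v$ can be estimated at rate $n^{-1/2}$, so even a very smooth link can be learned as if the index were known. We prove that the same holds when the line is replaced by a curve and the index becomes an infinite-dimensional parameter.

For a function $f$ on an interval, $s>0$ and $k=\lceil s\rceil-1$, we write $[f]_s$ for the Hölder seminorm of order $s-k$ of $f^{(k)}$, and $f\in\mathcal C^s$ if it is finite.

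### 1.1 The model and contributions

**Definition 1** (Nonlinear Single-Variable Model, NSVM; Wu and Maggioni, 2026a). Let $\gamma:[0,\mathrm{len}]\to\mathbb R^d$ be an injective unit-speed curve, and let $\Pi_\gamma x$ be the parameter of the point of $\gamma$ closest to $x$. The model is $F=f\circ\Pi_\gamma$. We write
$$t=\Pi_\gamma X,\qquad X=\gamma(t)+W .$$

The main theorem of Wu and Maggioni (2026a) concerns noisy responses and thin slices. For $s\in[\frac12,1]$ it bounds the risk by $C_1n^{-2s/(2s+1)}\log n+C_2$. Even if $t$ has a density bounded below, $C_2$ contains a term of order $(\sigma w/\mathrm{reach}_\gamma)^{2s}$. Here $\sigma$ is the spread of $W$ in a normal direction, and $w$ is the arclength scale below which noise and non-monotonicity prevent the response from locating $t$. This term does not decrease with $n$.

Our contributions are the following.

1. We estimate $\Pi_\gamma$ and the tangent of $\gamma$ at rate $n^{-1/2}$ (Theorem 3). No smoothness of $f$ beyond continuity is needed, and $f$ may be flat or oscillate below the scale $w$.
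2. We remove the curvature term and obtain the one-dimensional minimax rate for all $s>\frac12$ (Theorem 4). The curve need not become smoother as $s$ grows. The factor $d^4$ in the sample-size requirement drops to $d^2$.
3. We prove that the cost of the unknown curve in our bound is optimal up to a logarithm, and that centering cannot be dispensed with (Theorem 10).

**Theorem 2** (Informal). *Assume the model conditions of the thin-slice theorem of Wu and Maggioni (2026a), with arclength density bounded below, but let $f\in\mathcal C^s$ for an arbitrary $s>0$. With the model parameters held fixed, an estimator computable in time $O(d^2n+dn\log n)$ satisfies, for $n\gtrsim d^2\log n$,*
$$\mathbb E|\widehat F(X)-F(X)|^2\lesssim n^{-\frac{2s}{2s+1}}+\Bigl(\frac{d\log n}{n}\Bigr)^{\min(s,1)} .$$

### 1.2 Related work

**Single-index models.** Gaïffas and Lecué (2007) determine the minimax rate. Hristache et al. (2001) reach root-$n$ accuracy for the index by repeatedly narrowing their neighborhoods, a strategy we also follow. Lanteri et al. (2022) estimate the index by the smallest principal component of response slices.

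**Nonlinear indices.** Kereta et al. (2021) study monotone links along a curve, using linear regression within slices. Cloninger and Klock (2021) obtain intrinsic rates for $s\le1$ by empirical risk minimization over neural networks, without an efficient algorithm. Saidi and Kuchibhotla (2026) treat $\mathcal C^3$ curves under mild design assumptions. They localize in Euclidean balls, so their exponent depends on $d$.

The strongest efficient guarantee we know is that of Wu and Maggioni (2026b) for the Manifold-Index Model. It also has no saturation term. For curves the bounds compare as follows.

| | Smoothness | Mean squared error | Tangent error | Time in $n$ |
|---|---|---|---|---|
| Wu and Maggioni (2026a) | $\frac12\le s\le1$ | $n^{-2s/(2s+1)}\log n+C_2$ | does not vanish | $n\log n$ |
| Wu and Maggioni (2026b) | $s=2$ | $n^{-4/5}$, up to logarithms | $n^{-2/5}$, up to logarithms | $n^2\log n$ |
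| This paper | $s>\frac12$ | $n^{-2s/(2s+1)}$ | $O_{\mathbb P}(n^{-1/2})$ | $n\log n$ |

The hypotheses of the last two rows are not nested. Wu and Maggioni (2026b) allow manifolds and non-monotone links, which we do not. They require a tube of radius below two thirds of the reach, while any fixed fraction is allowed here.

**Principal curves and regression quantiles.** The condition $\mathbb E[W\mid t]=0$ makes $\gamma$ a principal curve in the sense of Hastie and Stuetzle (1989). Such curves solve a differential equation determined by the design, and they need not be unique (Duchamp and Stuetzle, 1996; Beinert et al., 2021). In our construction the responses supply the missing boundary conditions. Our convex program is a constrained form of the quantile regression of Koenker and Bassett (1978). The insight that regression quantiles need only mean independence between the covariates and the latent rank is due to Carlier et al. (2016).

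## 2 A quantile estimator for the Nonlinear Single-Variable Model

**Model assumptions.** Let $d\ge2$. The assumptions involve positive scales $\tau,\sigma,w,L,\Delta,M$, with $\Delta\le M$, and one dimensionless constant $K\ge2$.

- **($\gamma$)** The tangent $\gamma'$ is $1/\tau$-Lipschitz, the curve has reach at least $\tau$, and $w/K\le\mathrm{len}\le L$.
- **(W)** Almost surely, $W\perp\gamma'(t)$ and $\|W\|\le(1-1/K)\tau$. For all unit $v\perp\gamma'(t)$, we have $\sigma^2\le\operatorname{Var}(\langle W,v\rangle\mid t)\le K^2\sigma^2$.
- **(C)** $\mathbb E[W\mid t]=0$.
- **($\rho$)** The variable $t$ has a density $\rho\le K/L$.
- **(f)** The link is continuous, $|f|\le M$, and for all $t',t''\in[0,\mathrm{len}]$,
$$\frac{|t'-t''|}{w}-1\le\frac{|f(t')-f(t'')|}{\Delta}\le K\Bigl(\frac{|t'-t''|}{w}+1\Bigr).$$
- **($\zeta$)** The noise is sub-Gaussian with variance proxy $\Delta^2$.
- **(LCV)** $w\le\eta^2\sigma$, where $\eta=\eta(K)$ is the reciprocal of a sufficiently large integer.

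For a confidence parameter $\delta\in(0,1)$, put
$$H=w/\eta,\qquad D=\tau^2/\sigma^2,\qquad l=\lceil 2M/\Delta\rceil+5,\qquad\lambda=\log(l/\delta).$$
We always have $D\ge d-1$, and $D\asymp d$ when $\|W\|\asymp\tau$. The well-sampled region is
$$\Omega=\{x:\ \rho\ge1/L\text{ on }[\Pi_\gamma x-7H,\Pi_\gamma x+7H]\cap[0,\mathrm{len}]\}.$$

The constants $C,K_0,K_1,K_2$ depend only on $K$, and **$\eta$ is chosen after all of them**. The constant $C_*$, and those implicit in $\lesssim$, may also depend on $\eta$ and $s$. Except in Section 2.4, lengths are rescaled so that $\tau=1$. Then
$$w=\eta H,\qquad H\le\eta\sigma,\qquad\sigma\le1 .$$

We take $n$ divisible by four and split the sample into quarters. A quotient with zero denominator is read as zero.

**Step 1** builds coarse charts from response slices. **Step 2** repeatedly halves the error of each chart. **Step 3** regresses $Y$ on the resulting arclength coordinate.

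### 2.1 Extracting coarse charts from response slices

The slicing and principal component analysis follow Wu and Maggioni (2026a). Cover $[-M-2\Delta,M+2\Delta]$ by consecutive disjoint intervals $T_1,\dots,T_l$ of length $\Delta$, with midpoints $y_i$. Put $p_0=w/(40K^2L)$.

Retain slice $i$ if a fraction at least $2p_0$ of the first quarter has $Y\in T_i$. Let $\mu_i$ be the mean of the corresponding predictors, and $v_i$ a unit eigenvector for the smallest eigenvalue of their covariance. Let $\iota(x)$ be the first retained $i$ such that
$$\|x-\mu_i\|\le1-\tfrac1{2K},\qquad|\langle x-\mu_i,v_i\rangle|\le K_0w, \tag{1}$$
and put $\iota(x)=0$ if there is none.

Fix a retained slice $i$ and $e=\pm v_i$. We use the coordinates $x=\mu_i+z(x)e+u(x)$ with $u(x)\perp e$, and write $Z=z(X)$ and $U=u(X)$. A *chart* is a triple $(S,\hat r,\hat\beta)$, where:

- $S\subseteq\mathbb R^d$ is its domain;
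- $\hat r:S\to\mathbb R$ estimates the $z$-coordinate of the closest point of the curve;
- $\hat\beta:\mathbb R\to e^\perp$ estimates the slope of the curve.

Call a retained slice $i'$ a *neighbor* if $|i'-i|\le6K/\eta$, and put $\beta_{i'}=v_{i'}/\langle v_{i'},e\rangle-e$. The initial chart is
$$S=\{x:\iota(x)\text{ is a neighbor}\},\qquad\hat r(x)=z(x)+\langle\beta_{\iota(x)},u(x)\rangle,\qquad\hat\beta(a)=\beta_{i'},$$
where in the last formula $i'$ is the neighbor minimizing $|z(\mu_{i'})-a|$. We choose the sign of $e$ so that the mean of $\mathbf 1_S(X)\operatorname{sgn}((Y-y_i)\hat r(X))$ over the second quarter is nonnegative. The initial scale is $h_0=K_1w$.

### 2.2 Refining the nonlinear projection by regression quantiles

Near $\mu_i$ the curve is a graph $a\mapsto\mu_i+ae+g(a)$, with slope $\beta=g'$. Put $R=z(\gamma(t))$ and $V=U-g(R)$. Then $W=(Z-R)e+V$ is orthogonal to $e+\beta(R)$, so
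$$R=Z+\langle\beta(R),V\rangle,\qquad\mathbb E[V\mid t]=0. \tag{2}$$
This is a linear quantile model for $Z$ given $V$, with latent rank $R$.

Two quantities are needed to fit it: the offset of $g$, and the boundary term created by restricting the data to a window. Both can be recovered from weights whose conditional means given $X$ are almost functions of $t$. The responses provide such weights.

Take a chart at scale $h$ and put $A=3H+14h$. Let $P_N$ and $P_N'$ denote averages over two fresh batches of size $N$. All the following functions are set to zero when $X\notin S$. With $\phi(a)=\min\{1,(2-|a|/H)_+\}$, the weights are
$$\chi=\phi(\hat r)\mathbf 1\{Y\in T_i\},\qquad\psi=\phi(\hat r)\mathbf 1\{Y>y_i\}+(1-\phi(\hat r))\mathbf 1\{\hat r>0\}.$$
Put
$$G(a)=\int_0^a\hat\beta,\qquad\hat m=\frac{P_N[\chi\,(U-G(\hat r))]}{P_N\chi},$$
and let $\widehat V$ be the projection of $U-G(\hat r)-\hat m$ onto the centered ball of radius $1-\frac1{2K}$.

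For each grid point $a_j=jh$ with $|a_j|\le A-5h$, define
$$B_j=\{x\in S:|\hat r(x)-a_j|\le4h\},\qquad J_j=[a_j-3h,a_j+3h],$$
$$\widehat Q_j=P_N'\bigl[\widehat V\,(\psi-\mathbf 1\{\hat r>a_j+4h\})\bigr].$$
Put $\kappa=1+\frac1{4K}$. Let $\Theta_j$ be the convex set of $\kappa$-Lipschitz maps $\theta:\mathbb R\to e^\perp$ that are affine between consecutive points of $\eta h\mathbb Z$, are constant on each side of $[a_j-5h,a_j+5h]$, and satisfy $\|\theta(a_j)-\hat\beta(a_j)\|\le8h$. For $\theta\in\Theta_j$ put
$$\ell_\theta(a)=Z-a+\langle\theta(a),\widehat V\rangle .$$
Since $\kappa\|\widehat V\|\le1-\frac1{4K}$, we have
$$-2\le\ell_\theta'\le-\tfrac1{4K}. \tag{3}$$
We obtain $\hat\theta_j$ from $C_*D$ projected subgradient steps on the convex function
$$\widehat{\mathcal L}_j(\theta)=\int_{J_j}\Bigl\{P_N'\bigl[\mathbf 1_{B_j}\,\ell_\theta(a)_+\bigr]-\langle\theta(a),\widehat Q_j\rangle\Bigr\}\,da,\qquad\theta\in\Theta_j .$$
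Appendix A.4 gives the parametrization used for these steps.

The new chart, at scale $h/2$, is defined as follows.

- Its domain is $S^+=\{x\in S:|\hat r(x)|\le A-6h\}$.
- $\hat r^+(x)$ is the unique zero of $\ell_{\hat\theta_j}$ at $X=x$, where $a_j$ is the grid point nearest to $\hat r(x)$.
- $\hat\beta^+(a)=\hat\theta_j(a)$, where $a_j$ is the grid point nearest to $a$.

### 2.3 Local regression and assembly of the estimator

In the final chart of slice $\iota(x)$, put
$$\hat t(x)=\int_0^{\hat r(x)}\bigl(1+\min\{1,\|\hat\beta(a)\|^2\}\bigr)^{1/2}da$$
if $x\in S$ and $|\hat r(x)|\le H$, and $\hat t(x)=0$ otherwise. Set
$$b=\min\Bigl\{\frac wK,\ \Bigl(\frac{\Delta^2L}{n[f]_s^2}\Bigr)^{\frac1{2s+1}}\Bigr\},$$
with $b=w/K$ if $[f]_s=0$. Let $\mathcal F$ be the space of functions that vanish on $\{\iota=0\}$ and are polynomials in $\hat t$ of degree less than $s$ on each cell $\{\iota=i,\ kb\le\hat t<(k+1)b\}$.

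> **Algorithm 1.**
>
> 1. Build $\iota$ and the initial charts from the first two quarters.
> 2. For $k=0,\dots,k_*-1$, refine every chart at scale $h_k=2^{-k}h_0$. Use two fresh batches from the third quarter, each of size
> $$N_k=\Bigl\lceil\frac{HL(\lambda+k_*-k)}{\eta^4\sigma^4h_k^2}\Bigr\rceil .$$
> Here $k_*\ge0$ is the largest integer for which $2\sum_{k<k_*}N_k\le n/4$.
> 3. On the last quarter, regress $(Y-y_{\iota(X)})\mathbf 1\{\iota(X)\ne0\}$ on $\mathcal F$ by minimum-norm least squares. Truncate the fit at $\pm K_2\Delta$ to obtain $\hat p$.
> 4. Return $\widehat F=y_\iota+\hat p$, truncated at $\pm M$, where $y_0=0$.

**Tuning.** As in Wu and Maggioni (2026a), the model constants are inputs. The smoothness of $f$ is used only in the final regression.

### 2.4 Risk bounds

In both theorems we assume ($\gamma$), (W), (C), ($\rho$), (f), ($\zeta$), (LCV) and
$$n\ge C_*D^2\,\frac Lw\,\lambda. \tag{4}$$
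We write $\mathcal G$ for the $\sigma$-algebra generated by the first three quarters.

**Theorem 3** (Root-$n$ estimation of the index). *There is an event in $\mathcal G$ of probability at least $1-C\delta$ on which, for some signs $\epsilon_i$ and offsets $c_i$,*
$$\mathbb E\Bigl[\bigl|c_{\iota(X)}+\epsilon_{\iota(X)}\hat t(X)-\Pi_\gamma X\bigr|^2\,\mathbf 1_\Omega(X)\Bigm|\mathcal G\Bigr]\lesssim\frac{DwL\lambda}{n}.$$
*On the same event, for almost every predictor $X\in\Omega$, the line spanned by $e+\hat\beta(\hat r(X))$ in chart $\iota(X)$ makes an angle $\lesssim(D/\tau)\sqrt{wL\lambda/n}$ with the tangent at $\Pi_\gamma X$.*

**Theorem 4** (Regression without saturation). *Let $f\in\mathcal C^s$ with $s>0$. Put $\alpha=\min(s,1)$ and $\Lambda_f=\max\{[f]_\alpha,\Delta w^{-\alpha}\}$. On the event of Theorem 3,*
$$\mathbb E\bigl[|\widehat F(X)-F(X)|^2\bigm|\mathcal G\bigr]\lesssim[f]_s^{\frac2{2s+1}}\Bigl(\frac{\Delta^2L}{n}\Bigr)^{\frac{2s}{2s+1}}+\Lambda_f^2\Bigl(\frac{DwL\lambda}{n}\Bigr)^{\alpha}+M^2\,\mathbb P(X\notin\Omega).$$
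*The unconditional risk obeys the same bound with $M^2\delta$ added. Algorithm 1 uses $O(dn(D+L/w+\log n))$ arithmetic operations. All implicit constants depend only on $K$ and $s$.*

Suppose that $\rho\ge1/L$ on the whole curve, so that the last term vanishes, and take $\delta=n^{-2}$. For $s>\frac12$ the second term is $o(n^{-2s/(2s+1)})$. The leading term is then the one-dimensional rate, with a constant independent of $d$. For $s=\frac12$ this rate holds up to $\sqrt{\log n}$ in expectation, and without loss at any fixed confidence level.

**Remark 5** (Comparison of hypotheses). The model conditions of the thin-slice theorem of Wu and Maggioni (2026a) imply ours. In their notation, take
$$\Delta=\max(\sigma_\zeta,\omega_f),\quad w=C_f\Delta,\quad L=1/c_\rho,\quad\sigma=\sigma_\gamma,\quad\tau=\min(\mathrm{reach}_\gamma,4B_X),\quad M=\sup|f|,$$
$$K=\max\{2,\ (1-c)^{-1},\ \bar\sigma_\gamma/\sigma_\gamma,\ C_\rho/c_\rho,\ 2C_f/C_f'\}.$$
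They show that coarse monotonicity gives
$$|t'-t''|\le C_f\max(|f(t')-f(t'')|,\omega_f),\qquad|f(t')-f(t'')|\le\frac{|t'-t''|+2C_f\omega_f}{C_f'},$$
and these inequalities imply (f). Their link range has length at least $3\Delta$, which gives $\Delta\le M$, $\mathrm{len}\ge w/K$ and $\Lambda_f=[f]_\alpha$. Our (LCV) is theirs, with the sufficiently large constant equal to $\eta^{-2}$.

In this setting $D\lesssim d(R_0/\sigma_\gamma)^2$. Thus (4) asks for $d^2(R_0/\sigma_\gamma)^4$ observations per slice in place of $d^4(R_0/\sigma_\gamma)^8$, up to logarithms. We do not need $W$ to be isotropic or $X$ to have a density.

The results have three limitations.

1. Coarse monotonicity and (LCV) are retained.
2. The constant in (LCV), and the window in the definition of $\Omega$, may exceed their counterparts in Wu and Maggioni (2026a) by factors depending on $K$.
3. For $s<\frac12$ the bound has order $n^{-s}$, which is slower than the one-dimensional rate.

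## 3 Analysis of the Estimator

The hypotheses of Section 2.4 are in force. Expectations refer to a fresh observation, with all objects already constructed held fixed. Proofs are in Appendix A.

### 3.1 Slice geometry and accurate charts

Call $x$ a *tube point over $t_0$* if $x-\gamma(t_0)$ is orthogonal to $\gamma'(t_0)$ and has norm at most $1-1/K$.

**Proposition 6.** *With probability at least $1-C\delta$, there are parameters $t_i\in[0,\mathrm{len}]$, one for each retained slice, such that:*

*(a) $\mathbb P(Y\in T_i)\ge p_0$, $\ |f(t_i)-y_i|\le C\Delta$, and $\mathbb E[(t-t_i)^2\mid Y\in T_i]\le Cw^2$;*

*(b) $\min_\pm\|v_i\pm\gamma'(t_i)\|\le Cw$, $\ \|\mu_i-\gamma(t_i)\|\le Cw+\eta\sigma^2$, and $|\langle\mu_i-\gamma(t_i),\gamma'(t_i)\rangle|\le Cw$;*

*(c) if $x$ is a tube point over $t_0$ and $\iota(x)=i\ne0$, then $|t_0-t_i|\le Cw$;*

*(d) if $\rho\ge1/L$ on $[t_0-w,t_0+w]\cap[0,\mathrm{len}]$, then $\iota(x)\ne0$ for all tube points $x$ over $t_0$.*

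We work on this event. By (a), (c) and (f),
$$\iota(X)=i\ne0\quad\Longrightarrow\quad|f(t)-y_i|\le C\Delta. \tag{5}$$
In particular, given $t$, the index $\iota(X)$ takes at most $C$ values.

Call a retained slice *regular* if $\rho\ge1/L$ on $[t_i-6H,t_i+6H]\cap[0,\mathrm{len}]$. By (c) and (d), $\iota(X)$ is regular whenever $X\in\Omega$.

Fix a regular slice. Extend $\gamma$ linearly beyond its endpoints, and reverse it if necessary so that $\|\gamma'(t_i)-e\|\le Cw$. On $|t'-t_i|\le7KH$ we then have $\|\gamma'(t')-e\|\le CH$. Hence $r(t')=z(\gamma(t'))$ has derivative in $[1-CH,1]$, and $|r(t_i)|\le Cw$. This arc is therefore a graph as in Section 2.2, over an interval containing $[-5H,5H]$. From $e+\beta=\gamma'/\langle\gamma',e\rangle$ and Proposition 6(b),
$$\|\beta\|\le CH,\qquad\operatorname{Lip}\beta\le1+CH\le\kappa,\qquad\|g\|\le C(w+\eta\sigma^2). \tag{6}$$

The variables $R$ and $V$ are defined on $\mathcal N=\{|t-t_i|\le7KH\}$, and events involving them are understood as subsets of $\mathcal N$. Let $I$ be the image under $r$ of the part of the arc in $[0,\mathrm{len}]$. We shall use the following facts.

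- $\mathbb P(\mathcal N)\le CH/L$, and the interval $I$ has length at least $w/(2K)$.
- The density of $R$ is at most $2K/L$, and at least $1/L$ on $I\cap[-4H,4H]$.
- $\|V\|\le1-1/K$, and $\sigma^2/2\le\mathbb E[\langle V,v\rangle^2\mid t]\le K^2\sigma^2$ for unit $v\perp e$.

A chart is *$h$-accurate* if the following hold almost surely, with $A=3H+14h$.

- **(A1)** $\{|R|\le A\}\subseteq\{X\in S\}\subseteq\mathcal N$.
- **(A2)** $|\hat r-R|\le h$ on $S$, and $\mathbb E[(\hat r-R)^2\mathbf 1_S\mid t]\le\sigma^2h^2$.
- **(A3)** $\|\hat\beta(a)-\beta(a)\|\le8h$ whenever $|a|\le A$ and $\operatorname{dist}(a,I)\le2h$.

We only consider $h\le h_0\le H/14$, so that $A\le4H$.

**Proposition 7.** *For $K_1$ large enough, the initial chart of a regular slice is $h_0$-accurate. With probability at least $1-\exp(-\lambda)$, the sign chosen for $e$ satisfies*
$$\mathbb P\bigl(Y\in T_i\ \text{ or }\ (Y-y_i)R\le0\bigm|X\bigr)\le C\eta^2\qquad\text{on }\{|R|\ge H/2\}. \tag{7}$$

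### 3.2 From accurate charts to prediction error

In the next two statements, the chart is $h$-accurate, (7) holds, and
$$N\ge\frac{HL\lambda'}{\eta^4\sigma^4h^2}\qquad\text{for some }\lambda'\ge1. \tag{8}$$

**Lemma 8.** *Let $S'=\{x\in S:|\hat r(x)|\le A-h\}$ and $Q_j(a)=\mathbb E[\widehat V\,\mathbf 1_{B_j}\mathbf 1\{R>a\}]$. With probability at least $1-C\exp(-\lambda')$,*
$$\|\widehat V-V\|\le C\eta\,\frac{\sigma^2h}{H}\ \text{ on }S',\qquad\|\widehat Q_j-Q_j(a)\|\le C\eta\,\frac{\sigma^2h}{L}\ \text{ for all }j\text{ and }a\in J_j .$$

Tilting the hyperplanes by an angle $h$ changes moments such as $Q_j(a)$ by about $\sigma^2h/L$. Lemma 8 estimates these moments more accurately than that by a factor $\eta$, at every scale. This is what drives the contraction.

**Proposition 9.** *With probability at least $1-C\exp(-\lambda')$, the refined chart is $(h/2)$-accurate.*

Stage $k$ needs a number of observations proportional to $h_k^{-2}$, so the iteration reaches $h\asymp n^{-1/2}$. This gives Theorem 3. Theorem 4 then follows from a distribution-free bound for least squares.

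## 4 Optimality and the Role of Centering

The exponent in the first term of Theorem 4 cannot be improved. On a known segment, (f) holds for the link $t'\mapsto\Delta t'/w$ plus any continuous perturbation bounded by $\Delta/2$, so the classical one-dimensional lower bound applies (Stone, 1982).

To isolate the cost of the unknown curve, take the identity link and $\zeta\sim N(0,w^2)$, with
$$\tau=1,\qquad\Delta=w,\qquad L=M=2,\qquad\sigma^2=\frac1{64d},\qquad K=6 .$$
Let $\mathcal P$ be the class of such models that satisfy all our assumptions and have $\rho\ge1/L$ on the whole curve. Let $\mathcal P'$ be defined in the same way, but without (C).

**Theorem 10.** *For every $d\ge2$ there is $w_0(d)>0$ such that the following holds. If $w\le w_0(d)$ and $1/w$ is an integer, then for all sufficiently large $n$,*
$$\inf_{\widehat F}\sup_{\mathcal P}\mathbb E|\widehat F(X)-F(X)|^2\ge c\,\frac{dw}{n},\qquad\inf_{\widehat F}\sup_{\mathcal P'}\mathbb E|\widehat F(X)-F(X)|^2\ge c_d\Bigl(\frac{w^2}{n}\Bigr)^{2/3}.$$
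*Here $c>0$ is absolute and $c_d>0$ depends only on $d$.*

On $\mathcal P$, Theorem 4 with $s=2$ gives a risk of order $dw\log n/n$, which matches the first bound up to the logarithm. The second bound shows that Theorem 4 fails without (C) for every $s>1$, whatever estimator is used.

## 5 Conclusion

When the predictors are centered on the curve, the nonlinear index of the NSVM can be estimated at the same rate as a linear one. The responses are needed only to locate the curve coarsely and to fix two constants of integration in each chart. The design then determines the normal hyperplanes with root-$n$ accuracy.

We have not optimized the constants or tested the estimator numerically. Extending the result to non-monotone links, to noise beyond (LCV), or to manifolds would require another source for those constants of integration.

## Appendix A. Proofs of the upper bounds

### A.1 Slice estimates

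Since the reach is at least $1$, for $\nu\perp\gamma'(t')$ we have
$$|\langle\nu,\gamma(t'')-\gamma(t')\rangle|\le\tfrac12\|\nu\|\,\|\gamma(t'')-\gamma(t')\|^2,\qquad\|\gamma(t'')-\gamma(t')\|\ge\tfrac2\pi\min(|t''-t'|,\pi). \tag{9}$$
These follow from Federer (1959, Theorem 4.18) and Boissonnat et al. (2019, Theorem 1), respectively.

**Proof of Proposition 6.** Parts (a), (b) and (d) adapt arguments of Wu and Maggioni (2026a). By (4) and Chernoff's bounds, outside an event of probability $C\delta$, every slice of probability at least $4p_0$ is retained, and every retained slice has probability at least $p_0$.

(a) By (f), the preimage under $f$ of any translate of $T_i$ has diameter at most $2w$, hence probability at most $2Kw/L$. Integrating over the noise and dividing by $p_0$ gives
$$\mathbb P(|\zeta|>y\mid Y\in T_i)\le C\exp(-y^2/2\Delta^2).$$
In particular, some $t_i$ satisfies $|f(t_i)-y_i|\le C\Delta$. On $\{Y\in T_i\}$, (f) gives $|t-t_i|\le w(C+|\zeta|/\Delta)$. So $(t-t_i)/w$ has conditionally sub-Gaussian tails at scale $C$.

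(b) Put $e_i=\gamma'(t_i)$ and write $X-\gamma(t_i)=\xi e_i+\nu$ with $\nu\perp e_i$. Since $\langle W,e_i\rangle=\langle W,e_i-\gamma'(t)\rangle$, we have $|\xi|\le2|t-t_i|$. Also $\|\nu\|\le1+|t-t_i|$ and $\|\mathbb E[\nu\mid t]\|\le(t-t_i)^2/2$.

Conditioning on $Y\in T_i$ does not alter the law of $W$ given $t$. Under the slice law, the law of total covariance therefore gives
$$\operatorname{Var}\xi\le Cw^2,\qquad\|\operatorname{Cov}(\xi,\nu)\|\le C(w^3+\sigma^2w),\qquad\operatorname{Cov}\nu\succeq(1-Cw^2)\sigma^2\ \text{ on }e_i^\perp .$$

We use Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko, 1986). If $m\ge\lambda$ i.i.d. vectors have norms with exponential tails at scale $C$, their mean is within $C\sqrt{\lambda/m}$ of its expectation with probability at least $1-2\exp(-\lambda)$.

Given the slice memberships, a retained slice consists of at least $np_0/2$ i.i.d. observations. Apply the inequality to $(\xi/w,\nu)$ and to its outer square. By (4), the sample mean and covariance of $(\xi/w,\nu)$ are within $\eta\sigma^2$ of their population values in all retained slices, with probability at least $1-C\delta$. This gives the bounds on $\mu_i$.

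It also shows that the sample covariance of $X$ has tangential entry at most $Cw^2\le\sigma^2/4$, normal block at least $\sigma^2/2$, and off-diagonal block of norm at most $C\sigma^2w$. Its smallest eigenvalue is thus at most $\sigma^2/4$. Projecting the eigenvector equation onto $e_i^\perp$ bounds the normal part of $v_i$ by $Cw$.

(c) Write $x=\gamma(t_0)+W_0=\gamma(t_i)+\xi e_i+\nu$ and $\Gamma=\gamma(t_0)-\gamma(t_i)$. By (1) and (b), $\|\nu\|\le1$ and $|\xi|\le Cw$. Since $\xi e_i=\Gamma+W_0-\nu$, the first inequality in (9) gives
$$|\xi|\,\|\Gamma\|\ge\|\Gamma\|^2\bigl(1-\tfrac12\|W_0\|-\tfrac12\|\nu\|\bigr)\ge\frac{\|\Gamma\|^2}{2K}.$$
The second inequality in (9) now gives $|t_0-t_i|\le Cw$.

(d) The event $\{|t-t_0|\le w,\ |\zeta|\le2\Delta\}$ has probability at least $3w/(4KL)$. On it $|Y-f(t_0)|\le(2K+2)\Delta$, so $Y$ falls in one of at most $7K$ of the intervals $T_i$. One of them has probability at least $4p_0$ and is retained. For that slice $|t_0-t_i|\le Cw$, by (a) and (f). By (b), every tube point over $t_0$ satisfies
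$$\|x-\mu_i\|\le1-\tfrac1K+Cw+\eta\sigma^2,\qquad|\langle x-\mu_i,v_i\rangle|\le Cw .$$
These constants do not involve $K_0$. Hence (1) holds for $K_0$ large and $\eta$ small. ∎

### A.2 The initial charts

**Proof of Proposition 7.** The accuracy argument applies to either sign of $e$.

*(A1).* If $r(t_0)\in I$ and $|r(t_0)|\le4.5H$, then $|t_0-t_i|\le5H$. By regularity and Proposition 6(c),(d), every tube point over $t_0$ is assigned to a slice $i'$ with $|t_{i'}-t_0|\le Cw$. By (f),
$$|y_{i'}-y_i|\le(C+5K/\eta)\Delta\le6K\Delta/\eta,$$
so $i'$ is a neighbor. Conversely, every neighbor has $|t_{i'}-t_i|\le6KH+Cw$, so $X\in S$ implies $\mathcal N$.

*(A2).* Proposition 6(b) gives $\|\beta_{i'}-\beta(r(t_{i'}))\|\le Cw$ for every neighbor. If $\iota(X)=i'$, then $\|\beta_{i'}-\beta(R)\|\le Cw$, and by (2),
$$\hat r-R=\langle\beta_{i'}-\beta(R),V\rangle+\langle\beta_{i'},g(R)\rangle .$$
By (6), the last term is at most $CH(w+\eta\sigma^2)\le C\sigma w$ in absolute value. Hence $|\hat r-R|\le Cw$. Summing over the at most $C$ values of $i'$ that are possible given $t$ bounds the conditional second moment by $C\sigma^2w^2$.

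*(A3).* Proposition 6(b) gives $|z(\mu_{i'})-r(t_{i'})|\le Cw+CH(w+\eta\sigma^2)\le Cw$ for every neighbor. Let $a$ be as in (A3). By the proof of (A1), some neighbor has $|r(t_{i'})-a|\le2h_0+Cw$. The same bound, with a larger $C$, then holds for the neighbor defining $\hat\beta(a)$. Therefore
$$\|\hat\beta(a)-\beta(a)\|\le2\kappa h_0+Cw\le8h_0$$
for $K_1$ large.

*Orientation.* If $I\subseteq(-H/2,H/2)$, then (7) is vacuous, so assume otherwise. By (f), the continuous function $f(t')-f(t'')$ does not vanish on the convex set $\{t'-t''>w\}$. It therefore has a constant sign there. Consider the sign of $e$ for which it is positive.

Once $|R|\ge Cw$, the difference $f(t)-y_i$ has the sign of $R$ and modulus at least $\Delta+\Delta|R|/(2w)$. By Chebyshev's inequality, the probability in (7) is then at most $4w^2/R^2$. This proves (7) for this sign of $e$.

Since $\hat r$ and $R$ have the same sign when $|R|>h_0$, integration over $R$ gives
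$$\mathbb E\bigl[\mathbf 1_S\operatorname{sgn}((Y-y_i)\hat r)\bigr]\ge\mathbb P(X\in S)-Cw/L\ge H/(4L).$$
The last step uses that $I$ joins $r(t_i)$ to one of $\pm H/2$. The variable inside the expectation is bounded by $1$ and has variance at most $CH/L$. By Bernstein's inequality and (4), this sign of $e$ is selected with probability at least $1-\exp(-\lambda)$. ∎

### A.3 Concentration and estimation of the moments

We use the following consequence of symmetrization and Talagrand's inequality (Bousquet, 2002). Let $\mathcal H$ be a separable class of functions bounded in modulus by $\mathbf 1_E$. Suppose that for any fixed points $x_k$ and independent random signs $\epsilon_k$,
$$\mathbb E\sup_{\varphi\in\mathcal H}\Bigl|\sum_k\epsilon_k\varphi(x_k)\Bigr|\le C\sqrt{\#\{k:x_k\in E\}} .$$
Then for $y\ge1$, with probability at least $1-2\exp(-y)$,
$$\sup_{\varphi\in\mathcal H}|P_N\varphi-\mathbb E\varphi|\le C\Bigl(\sqrt{\mathbb P(E)\,y/N}+y/N\Bigr). \tag{10}$$

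Put $\varepsilon=\eta^2\sigma^2h/L$. By (8), the right side of (10) is at most $C\varepsilon$ in each of two cases.

- $E=S$ and $y=\lambda'$. Here $\mathbb P(E)\le CH/L$.
- $E=B_j$ and $y=\lambda'+\log(H/h)\le\lambda'H/h$. Here $\mathbb P(E)\le Ch/L$.

The second choice of $y$ permits a union bound over the at most $CH/h$ windows.

**Proof of Lemma 8.** *The weights are almost functions of $t$.* Let $\chi^\circ$ and $\psi^\circ$ be defined as $\chi$ and $\psi$, with $R$ in place of $\hat r$. Fix $|a|\le A$. On $S$, both $\chi^\circ$ and $\mathbf 1\{R>a\}-\psi^\circ$ vanish when $|R|>A$. By (A1), their products with $\mathbf 1_S$ are functions of $(t,\zeta)$. Hence (2) gives
$$\mathbb E[\chi^\circ V]=0,\qquad\mathbb E\bigl[(\mathbf 1\{R>a\}-\psi^\circ)V\,\mathbf 1_S\bigr]=0 .$$

If $|R|<H/2$, then $\phi(\hat r)=\phi(R)=1$, so $\chi=\chi^\circ$ and $\psi=\psi^\circ$. Otherwise $\hat r$ and $R$ have the same sign, and
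$$\chi-\chi^\circ=(\phi(\hat r)-\phi(R))\mathbf 1\{Y\in T_i\},\qquad\psi-\psi^\circ=(\phi(\hat r)-\phi(R))\bigl(\mathbf 1\{Y>y_i\}-\mathbf 1\{R>0\}\bigr).$$
By (7), both differences have conditional mean given $X$ at most $C\eta^2|\hat r-R|/H$ in modulus. By (A2) and the conditional Cauchy–Schwarz inequality,
$$\mathbb E\bigl[|\langle V,v\rangle|\,|\hat r-R|\,\mathbf 1_S\bigr]\le C\sigma^2hH/L$$
for every unit vector $v$. Therefore
$$\|\mathbb E[\chi V]\|\le C\varepsilon,\qquad\bigl\|\mathbb E\bigl[(\mathbf 1\{R>a\}-\psi)V\,\mathbf 1_S\bigr]\bigr\|\le C\varepsilon. \tag{11}$$

*The offset.* On $S'$, both $R$ and $\hat r$ lie in the interval described in (A3). On that interval $\|g'-G'\|\le8h$ and $\|G'\|\le CH$. So there is a fixed vector $m_0$ such that
$$\|U-G(\hat r)-V-m_0\|=\|g(R)-G(\hat r)-m_0\|\le CHh\le C\eta^2\sigma^2h/H\qquad\text{on }S'. \tag{12}$$
The last inequality is $H\le\eta\sigma$, which is (LCV).

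By Proposition 6(a), $\mathbb E\chi\ge\mathbb P(Y\in T_i,\ |t-t_i|\le H/2)\ge p_0/2$. Apply (10) to $\chi$ and to the class $\{\chi\langle V,v\rangle:\|v\|\le1\}$. Since $\varepsilon\le C\eta^2p_0$, this and (11) give
$$P_N\chi\ge p_0/4\ge\frac{\eta H}{CL},\qquad\|P_N[\chi V]\|\le C\varepsilon .$$
The weight $\chi$ is nonnegative and supported in $S'$. Averaging (12) against it gives $\|\hat m-m_0\|\le C\eta\sigma^2h/H$. The first claim follows from (12), because projection onto a ball containing $V$ does not increase the distance to $V$.

*The boundary term.* Now hold the first batch fixed. For $a\in J_j$, (A2) gives, on $S$,
$$\mathbf 1_{B_j}\mathbf 1\{R>a\}=\mathbf 1\{R>a\}-\mathbf 1\{\hat r>a_j+4h\}.$$
Hence
$$Q_j(a)-\mathbb E\widehat Q_j=\mathbb E\bigl[(\mathbf 1\{R>a\}-\psi)\widehat V\,\mathbf 1_S\bigr].$$
The factor in parentheses vanishes on $S\setminus S'$. Replacing $\widehat V$ by $V$ thus costs at most $(CH/L)\cdot C\eta\sigma^2h/H$. With (11), the whole expression has norm at most $C\eta\sigma^2h/L$.

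Finally, apply (10) to the functions $\langle\widehat V,v\rangle(\psi-\mathbf 1\{\hat r>a'\})$, with $\|v\|\le1$ and $a'\in\mathbb R$. The condition on random signs follows by ordering the points according to $\hat r$ and applying Doob's $L^2$ inequality to the partial sums. This gives $\max_j\|\widehat Q_j-\mathbb E\widehat Q_j\|\le C\varepsilon$. ∎

### A.4 The contraction

**Proof of Proposition 9.** We work on the event of Lemma 8. Only grid points with $\operatorname{dist}(a_j,I)\le3h/2$ will be needed, so fix one. Note that $B_j\subseteq S'$.

Let $\theta^*$ interpolate $\beta$ at the knots in $[a_j-5h,a_j+5h]$. By (A3) and (6), $\theta^*\in\Theta_j$. On this interval $\|\theta^*-\beta\|\le2\eta h$, and every $\theta\in\Theta_j$ satisfies $\|\theta-\beta\|\le Ch$ and $\|\theta\|\le CH$. By (2) and Lemma 8,
$$\bigl|\ell_\theta(R)-\langle\theta(R)-\beta(R),V\rangle\bigr|=|\langle\theta(R),\widehat V-V\rangle|\le C\eta\sigma^2h\qquad\text{on }B_j. \tag{13}$$
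In particular $|\ell_\theta(R)|\le Ch$ on $B_j$.

*The population loss.* Define
$$\mathcal E(\theta)=\mathbb E\Bigl[\mathbf 1_{B_j}\int_{J_j}\bigl\{\ell_\theta(a)_+-\ell_\theta(a)\mathbf 1\{R>a\}\bigr\}\,da\Bigr].$$
The integrand equals $|\ell_\theta(a)|$ for $a$ between $R$ and the zero of $\ell_\theta$, and vanishes elsewhere. By (3), the integral is at most $2K\ell_\theta(R)^2$.

If $|R-a_j|\le2h$, then $X\in B_j$ by (A1) and (A2), and $[R-h,R+h]\subseteq J_j$. In that case the integral is at least
$$\int_0^h(|\ell_\theta(R)|-2y)_+\,dy\ge\tfrac14\min(|\ell_\theta(R)|,2h)^2\ge\ell_\theta(R)^2/C .$$
The event $\{|R-a_j|\le2h\}$ depends only on $t$, so the conditional moment bounds for $V$ apply on it. With (13) and the bounds on the density of $R$, we obtain
$$\mathcal E(\theta^*)\le C\eta^2\frac{\sigma^2h^3}{L},\qquad\mathcal E(\theta)\ge\frac{\sigma^2}{CL}\int_{I\cap[a_j-2h,a_j+2h]}\|\theta-\beta\|^2-C\eta^2\frac{\sigma^2h^3}{L}. \tag{14}$$

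*The empirical loss.* Apply (10) on the second batch to the two classes
$$\frac{\mathbf 1_{B_j}}{Ch^2}\int_{J_j}\{\ell_\theta(a)_+-\ell_{\theta^*}(a)_+\}\,da\quad(\theta\in\Theta_j),\qquad\mathbf 1_{B_j}|\langle\widehat V,v\rangle|\quad(\|v\|\le1).$$
For the first class, move the supremum inside the integral. For fixed $a$, the integrand is a $1$-Lipschitz function of $\langle\theta(a)-\theta^*(a),\widehat V\rangle$ that vanishes at zero, and $\|\theta(a)-\theta^*(a)\|\le Ch$. For both classes, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) reduces the condition on random signs to
$$\mathbb E\Bigl\|\sum_{x_k\in B_j}\epsilon_k\widehat V(x_k)\Bigr\|\le\sqrt{\#\{k:x_k\in B_j\}},$$
which holds by Jensen's inequality.

The linear part of $\mathcal E(\theta)-\mathcal E(\theta^*)$ is $-\int_{J_j}\langle\theta(a)-\theta^*(a),Q_j(a)\rangle\,da$. The first class and Lemma 8 therefore give, uniformly in $\theta\in\Theta_j$,
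$$\bigl|\mathcal E(\theta)-\mathcal E(\theta^*)-\widehat{\mathcal L}_j(\theta)+\widehat{\mathcal L}_j(\theta^*)\bigr|\le C\eta\sigma^2h^3/L. \tag{15}$$

*Optimization.* Parametrize $\theta$ by $(\theta(a_j)-\hat\beta(a_j))/h$ and its $10/\eta$ slopes. The parameters range over a product of balls of diameter at most $C_*$.

By Lemma 8, $\mathbb E[\mathbf 1_{B_j}|\langle\widehat V,v\rangle|]\le C\sigma h/L$ for unit $v$. The same bound holds for the empirical mean, by the second class, and for $\|\widehat Q_j\|$, by Lemma 8 again. Hence $\widehat{\mathcal L}_j$ is Lipschitz in the parameters with constant $C_*\sigma h^3/L$.

After $m$ projected subgradient steps with the standard constant step size, the averaged iterate has error at most the diameter times the Lipschitz constant, divided by $\sqrt m$. So $C_*\sigma^{-2}=C_*D$ steps give $\widehat{\mathcal L}_j(\hat\theta_j)\le\widehat{\mathcal L}_j(\theta^*)+\eta\sigma^2h^3/L$. With (14) and (15),
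$$\int_{I\cap[a_j-2h,a_j+2h]}\|\hat\theta_j-\beta\|^2\le C\eta h^3 .$$

*A pointwise bound.* Let $a\in I$ with $|a-a_j|\le3h/2$, and put $y=\|\hat\theta_j(a)-\beta(a)\|\le Ch$. The interval $I\cap[a-h/2,a+h/2]$ has length at least $h/C$, because $|I|\ge w/(2K)$ and $h\le K_1w$. The difference $\hat\theta_j-\beta$ is $3$-Lipschitz, so its norm is at least $y/2$ on a subinterval of length at least $y/C$. Thus $y^3\le C\eta h^3$, that is,
$$\|\hat\theta_j-\beta\|\le C\eta^{1/3}h\qquad\text{on }I\cap[a_j-\tfrac32h,a_j+\tfrac32h]. \tag{16}$$

*The new chart.* The new value of $A$ is $A-7h$. If $|R|\le A-7h$, then $X\in S$ and $|\hat r|\le A-6h$. This proves (A1).

For $X\in S^+$, the grid point used satisfies $|R-a_j|\le3h/2$. By (3) and (13),
$$|\hat r^+-R|\le4K|\ell_{\hat\theta_j}(R)|\le C|\langle\hat\theta_j(R)-\beta(R),V\rangle|+C\eta\sigma^2h .$$
By (16), this is at most $C\eta^{1/3}h$. Given $t$, at most four values of $j$ can occur, so the conditional second moment is at most $C\eta^{2/3}\sigma^2h^2$. For $\eta$ small, this proves (A2) at scale $h/2$.

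Finally, let $|a|\le A-7h$, and let $a'\in I$ satisfy $|a-a'|\le h$. The grid point nearest to $a$ is within $3h/2$ of $a'$. By (16),
$$\|\hat\beta^+(a)-\beta(a)\|\le C\eta^{1/3}h+2\kappa h\le4h .$$
This is (A3) at scale $h/2$. ∎

### A.5 Proofs of the main theorems

**Proof of Theorem 3.** Apply Propositions 6 and 7, and then Proposition 9 at each stage with $\lambda'=\lambda+k_*-k$. There are at most $l$ charts, so the total failure probability is at most $Cl\exp(-\lambda)=C\delta$. Outside this event, the final chart of every regular slice is $h$-accurate with $h=h_{k_*}$.

By the maximality of $k_*$,
$$n\lesssim\frac{wL}{\sigma^4h^2}\sum_{k\le k_*}(\lambda+1+k_*-k)\,4^{k-k_*}\lesssim\frac{wL\lambda}{\sigma^4h^2}.$$
Hence $\sigma^2h^2\lesssim DwL\lambda/n$.

Suppose $\iota(X)=i$ is regular. Then $|R|\le Cw$, so $X\in S$ and $|\hat r|\le H$. In the orientation of the chart,
$$t-t_i=\int_{r(t_i)}^R(1+\|\beta\|^2)^{1/2}.$$
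By (A3), the integrand defining $\hat t$ differs from this one by at most $8h$ on the range of integration. So for a suitable offset $c_i$ and sign $\epsilon_i$, the variable $\tilde t=c_i+\epsilon_i\hat t$ satisfies
$$|\tilde t-t|\le\sqrt2\,|\hat r-R|+Cwh .$$
Use (A2) and $w\le\sigma$, and sum over the at most $C$ slices that are possible given $t$. This gives
$$\mathbb E\bigl[|\tilde t-t|^2\,\mathbf 1\{\iota(X)\text{ is regular}\}\bigr]\le C\sigma^2h^2\lesssim DwL\lambda/n. \tag{17}$$
The first claim follows because $\iota(X)$ is regular on $\Omega$. The second follows from $\|\hat\beta(\hat r)-\beta(R)\|\le(8+\kappa)h$. ∎

**Proof of Theorem 4.** *Estimation error.* We use Theorem 1 of Mourtada et al. (2021). Suppose a response has conditional second moment at most $m^2$. Then minimum-norm least squares on $p$ features and $N$ observations, truncated at $\pm m$, has expected risk at most $8m^2p/(N+1)$ above that of the best linear combination of the features.

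By (5), the response in Step 3 satisfies this condition with $m=K_2\Delta$. At most $1/(2p_0)$ slices are retained and $|\hat t|\le2H$, so $\mathcal F$ is spanned by $O(L/b)$ features. Truncation at $\pm M$ does not increase the error, and $\iota(X)=0$ only when $X\notin\Omega$. Therefore
$$\mathbb E\bigl[|\widehat F-F|^2\mid\mathcal G\bigr]\lesssim\inf_{p\in\mathcal F}\mathbb E\bigl[|y_\iota+p-F|^2\,\mathbf 1\{\iota\ne0\}\bigr]+\frac{\Delta^2L}{bn}+M^2\,\mathbb P(X\notin\Omega).$$

*Approximation error.* On slices that are not regular, take $p=0$. By (5), they contribute at most $C\Delta^2\,\mathbb P(X\notin\Omega)$.

For regular slices we use the following fact. For every interval $J$ of length $b\le\mathrm{len}$, there is a polynomial $\pi$ of degree less than $s$ such that
$$|\pi(a)-f(t_0)|\lesssim[f]_sb^s+[f]_\alpha|a-t_0|^\alpha\qquad(a\in J,\ t_0\in[0,\mathrm{len}]). \tag{18}$$
To prove it, let $\bar a$ be the point of $[0,\mathrm{len}]$ nearest to $a$, so that $|f(\bar a)-f(t_0)|\le[f]_\alpha|a-t_0|^\alpha$. If $s\le1$, or if $J$ misses $[0,\mathrm{len}]$, a constant polynomial suffices.

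Otherwise, take the Taylor polynomial of $f$ at a point of $J\cap[0,\mathrm{len}]$. Then $|\pi(\bar a)-f(\bar a)|\le[f]_sb^s$. Moreover $|\pi'|\le[f]_1+[f]_sb^{s-1}$ on a subinterval of $[0,\mathrm{len}]$ of length $b$ containing that point. By equivalence of norms on polynomials of bounded degree, the same bound holds on $J$ up to a constant. Since $|a-\bar a|\le\min(b,|a-t_0|)$, this proves (18).

Apply (18) in each cell with $a=\tilde t$ and $t_0=t$. By (17) and Jensen's inequality, the regular slices contribute at most a constant times
$$[f]_s^2b^{2s}+[f]_\alpha^2(DwL\lambda/n)^\alpha .$$
The choice of $b$ gives
$$[f]_s^2b^{2s}+\frac{\Delta^2L}{bn}\lesssim[f]_s^{\frac2{2s+1}}\Bigl(\frac{\Delta^2L}{n}\Bigr)^{\frac{2s}{2s+1}}+\frac{\Delta^2L}{wn}.$$
Since $L/(wn)\le1$, the last term is at most $\Lambda_f^2(wL/n)^\alpha$. This proves the conditional bound. Off the event of Theorem 3, the squared error is at most $4M^2$.

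*Cost.* There are $O(L/w)$ retained slices. Their principal components cost $O(d^2n+d^3L/w)$, which is $O(dDn)$ by (4). Evaluating $\iota$ costs $O(dL/w)$ per point.

Each point belongs to $O(1)$ charts, and following it through the $O(\log n)$ stages costs $O(d\log n)$. At stage $k$ there are $O(N_k)$ windows in all, and each point lies in $O(1)$ of them. The function $G$ and the vectors $\widehat Q_j$ are obtained from cumulative sums. One subgradient step in all windows costs $O(dN_k)$, so the optimization costs $O(dDn)$ in total. The final regression costs $O(n\log n)$. ∎

## Appendix B. Proof of the lower bounds

We use Assouad's lemma in the following form (Tsybakov, 2009, Section 2.7.2). Let models be indexed by $\omega\in\{\pm1\}^m$. Suppose that the squared distances between their regression functions are at least $a$ times the Hamming distance. Suppose also that the sample laws of adjacent models are within $\frac12$ in total variation. Then the minimax squared error is at least an absolute constant times $am$.

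**Proof of Theorem 10.** Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $|\varphi''|\le1$, and write $x=(z,u)\in\mathbb R\times\mathbb R^{d-1}$. For an integer $1/h$, consider the curves $a\mapsto(a,g(a))$, $0\le a\le1$, where
$$g(a)=h\sum_{k=0}^{1/h-1}\varphi(a/h-k)\,\vartheta_k,\qquad\vartheta_k\in\mathbb R^{d-1},\quad\|\vartheta_k\|\le h .$$
Since $\|g''\|\le1$, the curvature is at most $1$. A chord of length $y$ lies within $y^2/2$ of the tangent cone at its starting point, so the reach is at least $1$ (Federer, 1959, Theorem 4.18). The abscissa $R$ of the point closest to $x$ solves
$$z=R-\langle g'(R),u-g(R)\rangle. \tag{19}$$

*The class $\mathcal P'$.* Let $X$ be uniform on $[0,1]\times\{\|u\|\le\frac14\}$, and take $\vartheta_k=(\omega_kh,0,\dots,0)$.

For small $h$, the right side of (19) has derivative in $[\frac23,\frac43]$ with respect to $R$, and it fixes the points $kh$. It follows that $R$ has density $1+O(h^2)$, and that the conditional density of $U$ given $R$ is within a factor $2$ of the uniform one. For a unit normal $v$, the variable $\langle W,v\rangle$ is affine in $U$ given $R$, with gradient of norm between $1$ and $2$. So all these models belong to $\mathcal P'$.

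The arclength $\int_0^R(1+\|g'\|^2)^{1/2}$, as a function of $R$, does not depend on $\omega$. On the cell $kh\le z\le(k+1)h$, the function $F$ therefore depends only on $\omega_k$. There (19) gives
$$R=z+\omega_kh\,\varphi'(z/h-k)\,u_1+O(hu_1^2+h^3).$$
Flipping $\omega_k$ changes $F$ by $O(h)$ on this cell. The change is at least a constant times $h$ where $|\varphi'|$ is bounded below and $u_1\in[c',2c']$, for a small absolute constant $c'$. The squared $L^2$ change is thus between $c_dh^3$ and $Ch^3$.

The Kullback–Leibler divergence between adjacent sample laws is at most $Cnh^3/w^2$. Take $h\asymp(w^2/n)^{1/3}$ with a small constant. Pinsker's inequality and Assouad's lemma give the lower bound $c_dh^2$.

*The class $\mathcal P$.* Take $h=w$ and $\vartheta=\varrho\,\omega$, with $\omega\in\{\pm1\}^{(d-1)/w}$ and $\varrho\to0$. Let $t$ be uniform. Let $W$ have a radial density $q$ on the normal space, supported in the ball of radius $\frac14$, with $\sqrt q$ smooth and $\mathbb E\|W\|^2\ge\frac1{32}$. These models belong to $\mathcal P$ for small $\varrho$.

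The density of $X$ is $q(W)/\{\mathrm{len}\,(1-\langle W,\gamma''(t)\rangle)\}$. The curves agree near their endpoints, so the square root of the density of $(X,Y)$ is a smooth $L^2$-valued function of $\vartheta$ near zero. Up to terms of second order in $\vartheta$,
$$F=z+\langle g'(z),u\rangle,\qquad\|W\|^2=\|u-g(z)\|^2,\qquad\langle W,\gamma''\rangle=\langle u,g''(z)\rangle,\qquad\mathrm{len}=1 .$$
At $\vartheta=0$, the score of the $p$th coordinate of $\vartheta_k$ is therefore
$$-w\varphi\,\partial_p\log q(u)+\frac{\varphi''u_p}{w}+\frac{\varphi'u_p\,\zeta}{w^2},$$
with $\varphi$ and its derivatives evaluated at $z/w-k$. Its second moment is at most
$$Cw\Bigl\{w^2\,\mathbb E(\partial_p\log q)^2+\frac1{dw^2}\Bigr\}\le\frac{C}{dw}$$
for $w\le w_0(d)$, with $C$ absolute. For small $\varrho$, adjacent one-observation laws thus have squared Hellinger distance at most $C\varrho^2/(dw)$. Taking $\varrho^2=c\,dw/n$, with $c$ a small absolute constant, puts adjacent sample laws within $\frac12$ in total variation.

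Choose $q_0>0$ with $\int_{\{q\ge q_0\}}\|u\|^2q(u)\,du\ge\frac1{64}$. For small $\varrho$, every design density is at least $q(u)/2$ on $[0,1]\times\{q\ge q_0\}$. With respect to this common lower measure, the expansion of $F$ shows that squared distances are at least an absolute constant times $\varrho^2w/d$ times the Hamming distance. There are $(d-1)/w$ coordinates, so Assouad's lemma gives a lower bound of order $\varrho^2\asymp dw/n$. ∎
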